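# Decoupled asymptotic stationarity beyond the Aubin property, and its limit for definable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlitz showed that local minimizers of a nonsmooth program are asymptotically stationary along a sequence which satisfies a given abstract constraint exactly. He assumed that the objective is locally Lipschitz continuous and that the remaining constraint mapping has the Aubin property. We replace both assumptions by *steadiness* around the minimizer, a weaker property which all continuous semidifferentiable maps possess as well.

Our main result is a matching obstruction. Take any continuous definable (e.g., semialgebraic) function which is not semidifferentiable. After a $C^1$ substitution and possibly a change of sign, it becomes the constraint function of a program in three variables for which the stationarity condition, the associated constraint qualification theorem, and the pre-image rule all fail. Thus, for continuous definable constraint maps, these three results hold under all $C^1$ substitutions and additive $C^1$ perturbations if and only if the map is semidifferentiable. We obtain similar characterizations for distance penalties of definable set-valued mappings and for a subdifferential sum rule without qualification condition.

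## 1 Introduction

Sequential optimality conditions describe the output of many solution algorithms, and they give rise to weak constraint qualifications, see [1, 2]. Mehlitz [9] developed this approach within limiting variational analysis. One feature of his theory is that a simple constraint set can be *decoupled* from the other constraints, so that the approximating points belong to this set. This matches methods which penalize the difficult constraints and keep the simple ones in their subproblems, see [6].

We consider the program

$$
f(x)\to\min,\qquad 0\in\Gamma(x),\qquad x\in C, \tag{P}
$$

where $f\colon\mathbb R^n\to\mathbb R$ is continuous, $\Gamma\colon\mathbb R^n\rightrightarrows\mathbb R^\ell$ has a closed graph, and $C\subset\mathbb R^n$ is closed. Let $M$ be its feasible set, and put

$$
\widetilde{\mathcal M}(x,y):=\bigcup_{\lambda\in\mathbb R^\ell}D^*\Gamma(x,y)(\lambda)+\mathcal N_C(x).
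$$

This set is empty unless $x\in C$ and $y\in\Gamma(x)$. Following [9], we call $\bar x\in M$

- *M-stationary* if $0\in\partial f(\bar x)+\widetilde{\mathcal M}(\bar x,0)$,
- *dAM-stationary* if $\varepsilon_k\in\partial f(x_k)+\widetilde{\mathcal M}(x_k,y_k)$ for some sequences $x_k\to\bar x$, $y_k\to0$, $\varepsilon_k\to0$,
- *dAM-regular* if $\limsup_{x\to\bar x,\,y\to0}\widetilde{\mathcal M}(x,y)\subset\widetilde{\mathcal M}(\bar x,0)$.

Here, dAM stands for "decoupled asymptotically Mordukhovich". For $C=\mathbb R^n$, one speaks of AM-stationarity.

Let $f$ be locally Lipschitz continuous. If $C=\mathbb R^n$, all local minimizers are AM-stationary, see [9, Theorem 3.2]. For general $C$, the Aubin property of $\Gamma$ at $(\bar x,0)$ yields three results, see [9, Theorems 4.2, 4.6, 4.7]:

1. a local minimizer $\bar x$ is dAM-stationary;
2. a dAM-regular local minimizer $\bar x$ is M-stationary;
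3. a dAM-regular point $\bar x$ satisfies the pre-image rule $\mathcal N_M(\bar x)\subset\widetilde{\mathcal M}(\bar x,0)$.

By [9, Example 4.3], some assumption on $\Gamma$ is needed. However, the mapping in that example is not even inner semicontinuous, which leaves a wide gap. Later work on non-Lipschitzian problems either evaluates the generalized derivatives at different points, as in fuzzy calculus [5, 8], or couples one non-Lipschitzian term with smooth constraint functions [3]. We are not aware of a result which determines when a common point can be used.

We answer this question for definable data, in a form that is stable under smooth substitutions. First, we show that the above results remain true for *steady* data. For single-valued maps, this notion is taken from Jiménez and Novo [7]. Its set-valued version is close to Penot's semidifferentiability of relations [11].

Second, we construct a counterexample from *every* continuous definable function which is not steady. For a continuous definable map $G$, each of the three results then holds for all constraints $G(h(z))-g(z)\in K$ with $C^1$ maps $g,h$ and closed sets $K$ if and only if $G$ is semidifferentiable.

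Explicit examples show that no weaker modulus of continuity can replace the Lipschitz estimate. Calmness at all points cannot replace it either, and this failure already occurs for the projection onto two moving half-planes. The substitutions are part of our characterizations: for a single fixed function, the underlying sum rule can hold without steadiness, see Example 5.5. We claim no converse for data which are not definable.

In Section 2, we collect our tools and study steady mappings. Section 3 extends the results of [9] to steady data. The obstruction is constructed in Section 4. In Section 5, we derive the characterizations for geometric constraints, distance penalties, and the sum rule. Section 6 contains concluding remarks.

## 2 Notation and preliminaries

### 2.1 Variational analysis

We use the Euclidean norm, write $\mathbb B$ for the closed unit ball, and denote the set of projections of $x$ onto $A$ by $\Pi(x,A)$. The regular and limiting normal cones are $\widehat{\mathcal N}$ and $\mathcal N$. The regular, limiting, and singular subdifferentials are $\widehat\partial$, $\partial$, and $\partial^\infty$. The coderivative is

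$$
D^*\Gamma(x,y)(\lambda):=\{\xi\mid(\xi,-\lambda)\in\mathcal N_{\operatorname{gph}\Gamma}(x,y)\},
$$

and $\delta_A$ is the indicator function of $A$. We need the following facts on lower semicontinuous functions at points where they are finite, see [14, Theorems 8.9 and 10.1, Proposition 10.5, Exercise 10.10].

- **(V1)** If $\psi_2$ is Lipschitz continuous around $x$, then $\partial(\psi_1+\psi_2)(x)\subset\partial\psi_1(x)+\partial\psi_2(x)$. At a local minimizer, the limiting subdifferential contains $0$.
- **(V2)** The limiting subdifferential of a separable sum is the product of the subdifferentials of its summands.
- **(V3)** The cone $\mathcal N_{\operatorname{epi}\psi}(x,\psi(x))$ consists of the vectors $\lambda(\xi,-1)$ with $\lambda>0$, $\xi\in\partial\psi(x)$, and the vectors $(\xi,0)$ with $\xi\in\partial^\infty\psi(x)$.

For continuous $\psi$, the sets $\partial\psi(x)$ and $\partial^\infty\psi(x)$ consist of the limits of $\xi_k$ and of $\lambda_k\xi_k$, respectively, where $\xi_k\in\widehat\partial\psi(x_k)$, $x_k\to x$, and $\lambda_k\searrow0$.

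A map $G$ is *calm* at $\bar x$ if $G(x)-G(\bar x)=O(\|x-\bar x\|)$. It is *semidifferentiable* at $\bar x$ if, for each $u$, the quotient $(G(\bar x+tu')-G(\bar x))/t$ has a finite limit as $t\searrow0$ and $u'\to u$. A set-valued mapping $\Upsilon$ is *inner semicontinuous* at $(\bar x,\bar y)\in\operatorname{gph}\Upsilon$ if $\operatorname{dist}(\bar y,\Upsilon(x))\to0$ as $x\to\bar x$.

### 2.2 Definable mappings

"Definable" refers to a fixed o-minimal structure on the real field. The reader may replace this word by "semialgebraic". We use three standard consequences of the monotonicity theorem, definable choice, and smooth cell decomposition, see [4, Chapters 3, 6, 7].

- **(D1)** A definable function $\gamma\colon(0,s_0)\to[-\infty,\infty]$ has a limit in $[-\infty,\infty]$ as $s\searrow0$. If $\gamma$ is real-valued, it is $C^1$ for small $s>0$, with definable derivative. By l'Hôpital's rule, $\gamma(s)\to0$ therefore implies $\lim\gamma'(s)=\lim\gamma(s)/s$.
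- **(D2)** A definable set-valued mapping has a definable selection on its domain.
- **(D3)** Let $I$ be an open interval and $F$ a definable map on $(0,s_0)\times I$. Let finitely many definable subsets of this rectangle be given. After shrinking $s_0$ and $I$, the map $F$ is $C^2$, and the rectangle is contained in or disjoint from each of these subsets.

### 2.3 Steady mappings

**Definition 2.1.** A mapping $\Upsilon\colon\mathbb R^n\rightrightarrows\mathbb R^\ell$ is *steady* at $(\bar x,\bar y)\in\operatorname{gph}\Upsilon$ if, for each $\varepsilon>0$, there are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$
\operatorname{dist}(y,\Upsilon(x'))\le\kappa\|x-x'\|+\varepsilon\|(x,y)-(\bar x,\bar y)\| \tag{2.1}
$$

holds for all $x,x'\in U$ and $y\in\Upsilon(x)\cap V$. A single-valued map $G$ is steady at $\bar x$ if it is steady at $(\bar x,G(\bar x))$.

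The Aubin property is (2.1) with $\varepsilon=0$. It implies steadiness at all nearby points of the graph. Inserting $(x,y)=(\bar x,\bar y)$ in (2.1), we see that steadiness gives a constant $\kappa_0$ with

$$
\operatorname{dist}(\bar y,\Upsilon(x'))\le\kappa_0\|x'-\bar x\| \tag{2.2}
$$

for $x'$ near $\bar x$. In particular, it implies inner semicontinuity.

Condition (c) below is, up to notation, the definition used in [7].

**Lemma 2.2.** *Let $G$ be single-valued and continuous around $\bar x$. Then the following statements are equivalent.*

*(a) $G$ is steady at $\bar x$.*

*(b) For each $\varepsilon>0$, there is $\kappa>0$ such that $\|G(x)-G(x')\|\le\kappa\|x-x'\|+\varepsilon\|x-\bar x\|$ for all $x,x'$ near $\bar x$.*

*(c) If $t_k\searrow0$ and the sequences $u_k,u_k'$ have a common limit, then $G(\bar x+t_ku_k)-G(\bar x+t_ku_k')=o(t_k)$.*

*Semidifferentiability at $\bar x$ implies these statements. For definable $G$, it is equivalent to them.*

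*Proof.* By (2.2), statement (a) implies calmness, and then (2.1) gives (b). Clearly, (b) implies (a) and (c).

If (b) fails for some $\varepsilon$, we find $x_k,x_k'\to\bar x$ with

$$
t_k:=\|G(x_k)-G(x_k')\|>k\|x_k-x_k'\|+\varepsilon\|x_k-\bar x\|.
$$

Continuity gives $t_k\to0$. The vectors $(x_k-\bar x)/t_k$ and $(x_k'-\bar x)/t_k$ have a common limit along a subsequence. Hence, (c) fails.

Semidifferentiability obviously implies (c). If $G$ is steady and definable, then $(G(\bar x+tu)-G(\bar x))/t$ is bounded by calmness and converges by (D1). Now (c) yields semidifferentiability. ∎

By (b) and calmness, steadiness of continuous maps can be checked componentwise and is preserved under sums and compositions. Furthermore, if $G$ is continuous and steady at $\bar x$, then $x\mapsto G(x)-K$ is steady at each point $(\bar x,\bar y)$ of its graph, for any closed set $K$.

**Example 2.3.** Put $q(0):=0$ and

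$$
q(x):=\frac{x_1x_2^5}{x_1^2+x_2^6}\qquad(x\in\mathbb R^2\setminus\{0\}).
$$

Since $|q(x)|\le x_2^2/2$, this function is differentiable everywhere and hence steady. It is not Lipschitz continuous around $0$, because $\partial_1q(0,x_2)=1/x_2$. The function $|x_1+q(x)|$ is steady as well, but it is neither differentiable at $0$ nor Lipschitz continuous around $0$.

### 2.4 Generalized distance functions

For a mapping $\Upsilon$ with closed graph, put $\rho_\Upsilon(x,y):=\operatorname{dist}(y,\Upsilon(x))$. This function is lower semicontinuous, see [9, Lemma 2.2]. The next result parallels Rockafellar's characterization of the Aubin property in [13, Theorem 2.3].

**Lemma 2.4.** *Let $\Upsilon$ have a closed graph and be inner semicontinuous at each point of it. Fix $(\bar x,\bar y)\in\operatorname{gph}\Upsilon$. Then $\rho_\Upsilon$ is finite and continuous around $(\bar x,\bar y)$. It is steady at this point if and only if $\Upsilon$ is.*

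*Proof.* Inner semicontinuity shows that $\operatorname{dom}\Upsilon$ is open. Applied at $(x,p)$ with $p\in\Pi(y,\Upsilon(x))$, it also gives upper semicontinuity of $\rho_\Upsilon$ at $(x,y)$. This proves the first claim.

If $\rho_\Upsilon$ is steady, then Lemma 2.2(b) for the points $(x,y)\in\operatorname{gph}\Upsilon$ and $(x',y)$ gives (2.1).

Conversely, let $\Upsilon$ be steady. Take $(x,y)$ and $(x',y')$ near $(\bar x,\bar y)$, set $R:=\|(x,y)-(\bar x,\bar y)\|$, and pick $p\in\Pi(y,\Upsilon(x))$. By (2.2), we have $\|p-\bar y\|\le(2+\kappa_0)R$. Applying (2.1) to $(x,p)$, we obtain

$$
\rho_\Upsilon(x',y')\le\rho_\Upsilon(x,y)+\|y-y'\|+\kappa\|x-x'\|+\varepsilon(3+\kappa_0)R.
$$

Interchanging the two points changes $R$ by at most their distance. Thus, $\rho_\Upsilon$ satisfies Lemma 2.2(b). ∎

## 3 Asymptotic stationarity for steady data

We start with an approximate multiplier rule in which all derivatives are taken at the minimizer itself. Its proof uses the classical device of duplicating variables.

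**Lemma 3.1.** *Let $f$ be continuous around $x_0$ and steady at $x_0$. Let $\Gamma$ have a closed graph and be steady at $(x_0,y_0)$. Let $\theta$ be lower semicontinuous and finite at $x_0$, and let $\chi\colon\mathbb R^\ell\to\mathbb R$ be $C^1$. If $(x_0,y_0)$ is a local minimizer of $f(x)+\theta(x)+\chi(y)$ on $\operatorname{gph}\Gamma$, then*

$$
0\in\operatorname{cl}\Bigl(\partial f(x_0)+\bigcup_{\lambda\in\mathbb R^\ell}D^*\Gamma(x_0,y_0)(\lambda)+\partial\theta(x_0)\Bigr).
$$

*Proof.* Let $L$ be a Lipschitz constant of $\chi$ near $y_0$, and fix $\varepsilon>0$. Choose $\kappa$ as in (2.1) for $\Gamma$ and as in Lemma 2.2(b) for $f$.

Take $(x,y)\in\operatorname{gph}\Gamma$ near $(x_0,y_0)$ and $x',x''$ near $x_0$. By (2.1), there is $y'\in\Pi(y,\Gamma(x'))$, and $(x',y')$ is near $(x_0,y_0)$. Therefore,

$$
\begin{aligned}
f(x_0)+\theta(x_0)+\chi(y_0)&\le f(x')+\theta(x')+\chi(y')\\
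&\le f(x'')+\theta(x')+\chi(y)+\kappa\|x''-x'\|+\varepsilon\|x''-x_0\|\\
&\qquad+L\kappa\|x-x'\|+L\varepsilon\|(x,y)-(x_0,y_0)\|.
\end{aligned}
$$

Equality holds for $x=x'=x''=x_0$ and $y=y_0$. After adding $\delta_{\operatorname{gph}\Gamma}(x,y)$, the last expression thus has a local minimum at this point. It is the sum of a separable lower semicontinuous function and locally Lipschitz continuous terms.

By (V1) and (V2), there are $p_1,p_2\in\mathbb R^n$, $e_1\in\varepsilon\mathbb B$, and $(e_2,e_3)\in L\varepsilon\mathbb B$ with

$$
\begin{gathered}
-p_1-e_1\in\partial f(x_0),\qquad p_1+p_2\in\partial\theta(x_0),\\
-p_2-e_2\in D^*\Gamma(x_0,y_0)\bigl(\nabla\chi(y_0)+e_3\bigr).
\end{gathered}
$$

The three left-hand sides add up to a vector of norm at most $(1+L)\varepsilon$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

Choosing $\Gamma\equiv\{0\}$, we see that a local minimizer $x_0$ of $f+\theta$, with $f$ and $\theta$ as above, satisfies

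$$
0\in\operatorname{cl}\bigl(\partial f(x_0)+\partial\theta(x_0)\bigr). \tag{3.1}
$$

We now combine the lemma with the quadratic penalization from [9, Theorem 3.2].

**Theorem 3.2.** *Let $\bar x$ be a local minimizer of (P), and let $f$ be steady at all points near $\bar x$. Assume that $\Gamma$ is steady at all points of its graph near $(\bar x,0)$, or that $C=\mathbb R^n$. Then $\bar x$ is dAM-stationary.*

*Proof.* Let $B$ be a closed ball around $\bar x$ such that $\bar x$ minimizes $f$ on $M\cap B$. For $k\in\mathbb N$, let $(x_k,y_k)$ minimize

$$
f(x)+\tfrac12\|x-\bar x\|^2+\tfrac k2\|y\|^2
$$

on the nonempty compact set $\operatorname{gph}\Gamma\cap((C\cap B)\times\mathbb B)$. The optimal value is at most $f(\bar x)$, so $y_k\to0$. Each accumulation point $\tilde x$ of $\{x_k\}$ belongs to $M\cap B$ and satisfies $f(\tilde x)+\frac12\|\tilde x-\bar x\|^2\le f(\bar x)$. Hence, $x_k\to\bar x$, and both ball constraints are inactive for large $k$.

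If $\Gamma$ is steady, we apply Lemma 3.1 at $(x_k,y_k)$ with $\theta:=\delta_C+\frac12\|\cdot-\bar x\|^2$ and $\chi:=\frac k2\|\cdot\|^2$.

If $C=\mathbb R^n$, we apply (3.1) in the variable $(x,y)$. Here, $\theta$ is the sum of $\delta_{\operatorname{gph}\Gamma}$ and both quadratic terms, and we take the $x$-component of the resulting inclusion.

In either case, we obtain

$$
\bar x-x_k\in\operatorname{cl}\bigl(\partial f(x_k)+\widetilde{\mathcal M}(x_k,y_k)\bigr)
$$

for large $k$. This implies dAM-stationarity. ∎

**Corollary 3.3.** *Let $\bar x\in M$ be dAM-regular, and let $\Gamma$ be steady at all points of its graph near $(\bar x,0)$. Then $\mathcal N_M(\bar x)\subset\widetilde{\mathcal M}(\bar x,0)$. If, in addition, $f$ is locally Lipschitz continuous and $\bar x$ is a local minimizer of (P), then $\bar x$ is M-stationary.*

*Proof.* For $\xi\in\mathcal N_M(\bar x)$, choose $x_k\to\bar x$ and $\xi_k\to\xi$ with $\xi_k\in\widehat{\mathcal N}_M(x_k)$. Then $x_k$ is a local minimizer of $x\mapsto-\xi_k^\top x+\frac1k\|x-x_k\|$ on $M$. For large $k$, Theorem 3.2 provides a point $(x_k',y_k)$ within distance $1/k$ of $(x_k,0)$ such that

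$$
\operatorname{dist}\bigl(\xi_k,\widetilde{\mathcal M}(x_k',y_k)\bigr)\le2/k.
$$

Now dAM-regularity yields $\xi\in\widetilde{\mathcal M}(\bar x,0)$. The second claim follows from $0\in\partial f(\bar x)+\mathcal N_M(\bar x)$, see (V1). ∎

## 4 An obstruction to decoupling

### 4.1 A test problem

For a lower semicontinuous function $\psi\colon\mathbb R^2\to(-\infty,\infty]$ with $\psi(0)=0$ and a number $b$, consider

$$
v-bs\to\min_{s,r,v},\qquad\psi(s,r)\le v,\qquad r=0. \tag{T}
$$

This is (P) with $\Gamma(s,r,v):=[\psi(s,r)-v,\infty)$ and $C:=\mathbb R\times\{0\}\times\mathbb R$. A linear change of coordinates gives

$$
\widetilde{\mathcal M}((s,0,v),y)=\mathcal N_{\operatorname{epi}\psi}(s,0,v+y)+\{0\}\times\mathbb R\times\{0\}. \tag{4.1}
$$

We call $(\psi,b)$ an *obstruction* if the origin is a dAM-regular strict local minimizer of (T) and $(b,0,-1)\notin\widetilde{\mathcal M}(0,0)$.

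An obstruction violates all three conclusions listed in Section 1. By definition, the origin is not M-stationary. Since it is dAM-regular and the objective is linear, it is not dAM-stationary either. Finally, $(b,0,-1)\in\widehat{\mathcal N}_M(0)$, so the pre-image rule fails.

Our first example shows that the Lipschitz estimate cannot be replaced by a weaker modulus of continuity.

**Example 4.1.** Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous and concave with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\searrow0$. The function

$$
\psi(s,r):=|s|-\omega(|r|)
$$

has the modulus of continuity $t+\omega(t)$. It has no regular subgradients where $r=0$. Elsewhere, its regular subgradients satisfy $|\xi_1|\le1$ and $|\xi_2|\ge\omega'_+(|r|)$, and the latter bound tends to $\infty$ as $r\to0$.

Thus, $\partial\psi(s,0)=\varnothing$ and $\partial^\infty\psi(s,0)\subset\{0\}\times\mathbb R$. Every nonempty set in (4.1) equals $\{0\}\times\mathbb R\times\{0\}$. Consequently, $(\psi,0)$ is an obstruction.

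### 4.2 Definable functions which are not steady

We now extract an obstruction from an arbitrary continuous definable function which is not steady. The first step, in the spirit of Whitney's wing lemma, finds a family of mutually tangent arcs along which the function is linear with different slopes.

**Lemma 4.2.** *Let $\varphi$ be real-valued, continuous, and definable on a closed ball $B\subset\mathbb R^n$ around $0$. Assume that $\varphi(0)=0$ and that $\varphi$ is not steady at $0$. Then there are $u\in\mathbb R^n$, numbers $a_1<a_2$ and $s_0>0$, and a definable $\mathbb R^n$-valued map $F$ which is $C^1$ around $(0,s_0)\times[a_1,a_2]$, such that:*

*(a) the limit $a_0:=\lim_{s\nearrow0}\varphi(su)/s$ exists and is finite;*

*(b) $\varphi\bigl(s(u+F(s,a))\bigr)=as$ on $(0,s_0)\times[a_1,a_2]$;*

*(c) $F$, $s\,\partial_sF$, and $\partial_aF$ tend to $0$ as $s\searrow0$, uniformly in $a\in[a_1,a_2]$.*

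*Proof.* We first find a vector $u$ satisfying (a), together with $t_k\searrow0$ and $u_k,u_k'\to u$, such that $\varphi(t_ku_k)/t_k$ and $\varphi(t_ku_k')/t_k$ have different finite limits.

If $\varphi$ is calm at $0$, we take sequences which violate Lemma 2.2(c). Both quotients are bounded, so a subsequence has the required property. Statement (a) follows from calmness and (D1).

If $\varphi$ is not calm, we choose $x_k\to0$ with $t_k:=|\varphi(x_k)|>0$ and $x_k/t_k\to0$. We put $u:=0$, $u_k:=x_k/t_k$, and $u_k':=0$. Along a subsequence, the two limits are $\pm1$ and $0$. Statement (a) is trivial.

Let $I$ be the open interval between the two limits, and set

$$
Z(s,a):=\{x\in B\mid\varphi(x)=as\}.
$$

Fix $a\in I$. For large $k$, the intermediate value theorem shows that $Z(t_k,a)$ meets the segment from $t_ku_k$ to $t_ku_k'$. Hence, $\operatorname{dist}(t_ku,Z(t_k,a))=o(t_k)$. By (D1), this improves to

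$$
\operatorname{dist}(su,Z(s,a))=o(s)\qquad(s\searrow0).
$$

Using (D2), we choose a definable map $F$ with $s(u+F(s,a))\in\Pi(su,Z(s,a))$ whenever $Z(s,a)\ne\varnothing$, and $F(s,a)=0$ otherwise. Then $F(s,a)\to0$ for each fixed $a\in I$.

Applying (D3) twice, we shrink $I$ and choose $s_0$ such that, on $(0,s_0)\times I$,

- the set $Z(s,a)$ is nonempty,
- the map $F$ is $C^2$,
- for each component $F_i$, the functions $\partial_aF_i$, $\partial_a\partial_sF_i$, and $\partial_a^2F_i$ have constant sign (possibly zero).

The first property gives (b).

For fixed $a$, the function $s\,\partial_sF_i(s,a)$ has a limit by (D1). This limit is $0$, since otherwise integration would show that $F_i(s,a)$ is unbounded as $s\searrow0$.

Moreover, $F_i(s,\cdot)$ is convex or concave. Its derivative at $a$ thus lies between a left and a right difference quotient with fixed step size. Both quotients tend to $0$, so $\partial_aF_i(s,a)\to0$.

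Finally, $F_i$, $s\,\partial_sF_i$, and $\partial_aF_i$ are monotone in $a$. Their convergence is therefore uniform on any compact interval $[a_1,a_2]\subset I$. ∎

The second step arranges these arcs in the plane. The arc with the largest slope is placed on the abstract constraint set, and the slope drops within a cusp around it.

**Theorem 4.3.** *Let $\varphi$ be real-valued, continuous, and definable around $\bar x\in\mathbb R^n$, but not semidifferentiable at $\bar x$. Then there are a $C^1$ map $h\colon\mathbb R^2\to\mathbb R^n$ with $h(0)=\bar x$, a sign $\sigma\in\{-1,1\}$, and $b\in\mathbb R$ such that*

$$
\psi:=\sigma\bigl(\varphi\circ h-\varphi(\bar x)\bigr)
$$

*has the following properties.*

*(a) The pair $(\psi,b)$ is an obstruction.*

*(b) There is $c>0$ such that $|\xi_1-b|\ge c$ for all $s$ near $0$ and all $\xi\in\partial\psi(s,0)$.*

*If $\bar x$ is a local minimizer of $\varphi$, one can take $\sigma=1$.*

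*Proof.* We may assume $\bar x=0$ and $\varphi(0)=0$. By Lemma 2.2, we can apply Lemma 4.2.

Shrinking $[a_1,a_2]$, we arrange $a_0\notin(a_1,a_2)$. If $a_0\ge a_2$, we pass to $-\varphi$ and $F(s,-a)$. Thus, we may assume

$$
a_0\le a_1<a_2.
$$

If $\varphi\ge0$ near $0$, then $a_0\le0\le a_1$, and no change of sign is needed. We fix $b\in(a_1,a_2)$.

*Construction of $h$.* Put

$$
\mu(s):=\max_{a\in[a_1,a_2]}\|\partial_aF(s,a)\|,\qquad\eta(s):=s\sqrt{s+\mu(s)}.
$$

These functions are definable, and $\mu(s)\to0$. By (D1), after shrinking $s_0$, the function $\eta$ is $C^1$ on $(0,s_0)$, and

$$
\frac{\eta(s)}s\to0,\qquad\eta'(s)\to0,\qquad\frac{s\mu(s)}{\eta(s)}\to0\qquad(s\searrow0). \tag{4.2}
$$

Choose a $C^1$ function $\beta\colon\mathbb R\to[a_1,a_2]$ such that $\beta(t)=a_2$ for $|t|\le1$, $\beta(t)=a_1$ for $|t|\ge2$, and $\beta'(t)\ne0$ for $1<|t|<2$. For $|s|<s_0$ and $r\in\mathbb R$, define

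$$
h(s,r):=\begin{cases}
su,&s\le0,\\
s\bigl(u+F(s,\beta(r/\eta(s)))\bigr),&s>0.
\end{cases}
$$

For $s>0$, write $t:=r/\eta(s)$. Then

$$
\partial_rh=\frac s\eta\,\beta'(t)\,\partial_aF,\qquad
\partial_sh=u+F+s\,\partial_sF-t\,\eta'\,\partial_rh.
$$

Note that $\partial_rh$ vanishes for $|t|\ge2$. By (4.2) and Lemma 4.2(c), we have $h\to0$, $\partial_rh\to0$, and $\partial_sh\to u$ as $s\searrow0$, uniformly in $r$. Hence, $h$ is $C^1$ across the line $s=0$.

To define $h$ on all of $\mathbb R^2$, we replace $s$ by a $C^1$ function of $s$ which has sufficiently small range and equals the identity near $0$. This does not affect the following local analysis.

*Subgradients of $\psi$.* Near the origin, Lemma 4.2(b) gives

$$
\psi(s,r)=\begin{cases}
\varphi(su),&s\le0,\\
s\,\beta(r/\eta(s)),&s>0.
\end{cases}
$$

We distinguish three regions.

For $s<0$ close to $0$, the function $\psi$ is $C^1$ by (D1), and $\nabla\psi(s,r)\to(a_0,0)$ as $s\nearrow0$.

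For $s=0$, let $\xi\in\widehat\partial\psi(0,r)$. Testing along $\tau\mapsto(-\tau,r)$, $\tau>0$, gives $\xi_1\ge a_0$. Next, we test along $\tau\mapsto(\tau,r\pm2\eta(\tau))$, taking the plus sign if $r\ge0$ and the minus sign otherwise. There, $\psi$ equals $a_1\tau$. Since $\eta(\tau)=o(\tau)$, we get $\xi_1\le a_1$.

For $s>0$, the function $\psi$ is $C^1$ with

$$
\partial_r\psi=\frac s\eta\,\beta'(t),\qquad
|\partial_s\psi-\beta(t)|\le2\,|\eta'|\,|\partial_r\psi|. \tag{4.3}
$$

Suppose that $\partial_r\psi$ stays bounded along a sequence with $s_k\searrow0$. By (4.2), we have $\beta'(t_k)\to0$. Thus, $\beta(t_k)$ can accumulate only at $a_1$ and $a_2$. By (4.3), the same is true for $\partial_s\psi$.

Altogether, the first component of each element of $\partial\psi(0)$ belongs to the compact set

$$
A:=[a_0,a_1]\cup\{a_2\},
$$

which does not contain $b$. Each value in $A$ occurs. Indeed, $(a,0)\in\widehat\partial\psi(0)$ for $a\in[a_0,a_1]$, while $\nabla\psi(s,0)=(a_2,0)$ for $s>0$. Together with the limit of the gradients for $s<0$, this proves (b).

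The three cases also show that regular subgradients at points tending to the origin satisfy $|\xi_1|\le O(1)+o(1)|\xi_2|$. Hence, $\partial^\infty\psi(0)\subset\{0\}\times\mathbb R$.

*The test problem.* From (V3) and (4.1), we obtain

$$
\widetilde{\mathcal M}(0,0)=\{(\lambda a,\zeta,-\lambda)\mid\lambda\ge0,\ a\in A,\ \zeta\in\mathbb R\}.
$$

This set is closed and does not contain $(b,0,-1)$.

At nearby arguments, each nonempty set in (4.1) is of one of two types. If $s=0$ or $v+y>\psi(s,0)$, it is a subset of $\widetilde{\mathcal M}(0,0)$. Otherwise, it equals

$$
\{(\lambda\,\partial_s\psi(s,0),\zeta,-\lambda)\mid\lambda\ge0,\ \zeta\in\mathbb R\}.
$$

As $s\to0$, the slope $\partial_s\psi(s,0)$ accumulates only at $a_0,a_2\in A$. Thus, the origin is dAM-regular.

Finally, $\psi(s,0)-bs$ equals $(a_2-b)s$ for $s>0$ and $(b-a_0+o(1))|s|$ for $s<0$. Hence, the origin is a strict local minimizer of (T). This proves (a). ∎

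Part (b) also limits the admissible objective functions in [9, Theorem 3.2]. Let $\Gamma(s,r):=\{0\}$ for $r=0$ and $\Gamma(s,r):=\varnothing$ otherwise. The origin is a strict local minimizer of $\psi(s,r)-bs$ subject to $0\in\Gamma(s,r)$. By (b), it is not AM-stationary.

The cusp in the above proof occurs naturally in bilevel optimization. The next example uses a projection problem of the kind by which Robinson [12] showed that solutions of strongly convex parametric programs need not be Lipschitz continuous. No substitution is needed here.

**Example 4.4.** For $x\in\mathbb R^2$, project $(0,1)$ onto

$$
\{w\in\mathbb R^2\mid w_2\le0,\ x_1w_1+w_2\le x_2\}.
$$

Slater's condition holds for each $x$. By the Karush–Kuhn–Tucker conditions, the first component of the projection is

$$
\varphi(x)=\begin{cases}
0,&x_2\ge0,\\
x_2/x_1,&-x_1^2<x_2<0,\\
-x_1(1-x_2)/(1+x_1^2),&x_2\le-x_1^2.
\end{cases}
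$$

This function is semialgebraic, locally Lipschitz continuous away from $0$, and calm at $0$.

In the middle region, $|\partial_2\varphi|=1/|x_1|$ tends to $\infty$ as $x\to0$. In the interiors of the other two regions, the gradients tend to $(0,0)$ and $(-1,0)$, respectively. Regular subgradients satisfy $\xi_1=0$ on the line $x_2=0$ and $\xi_1-2x_1\xi_2=-1$ on the parabola $x_2=-x_1^2$. Therefore,

$$
\partial\varphi(0)\subset\{0,-1\}\times\mathbb R.
$$

Consider (P) with

$$
f(x):=\varphi(x)+\tfrac12x_1,\qquad\Gamma\equiv\{0\},\qquad C:=\{x\mid x_2=2x_1|x_1|\}.
$$

We have $f(x)\ge|x_1|/2$ on $C$, so $0$ is the unique minimizer. For $x\in C$ tending to $0$, each element of $\partial f(x)+\mathcal N_C(x)$ has inner product $\pm\frac12+o(1)$ with the tangent vector $(1,4|x_1|)$. Hence, $0$ is not dAM-stationary.

## 5 Applications

### 5.1 Programs with geometric constraints

Fix a continuous map $G\colon\mathbb R^n\to\mathbb R^\ell$. We consider all programs

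$$
f(z)\to\min,\qquad G(h(z))-g(z)\in K,\qquad z\in C, \tag{GP}
$$

where $z\in\mathbb R^d$ for arbitrary $d$, the function $f$ is locally Lipschitz continuous, the maps $g$ and $h$ are $C^1$, and the sets $K$ and $C$ are closed. As in [9, Section 5.1], we use the mapping $\Gamma(z):=G(h(z))-g(z)-K$.

**Theorem 5.1.** *Let $G$ be continuous and definable. Then the following statements are equivalent.*

*(a) $G$ is semidifferentiable at each point.*

*(b) For each program (GP), all local minimizers are dAM-stationary.*

*(c) For each program (GP), all dAM-regular local minimizers are M-stationary.*

*(d) For each program (GP), all dAM-regular feasible points $\bar z$ satisfy $\mathcal N_M(\bar z)\subset\widetilde{\mathcal M}(\bar z,0)$.*

*The equivalence remains true if one admits only $d=3$, linear $f$ and $g$, half-spaces $K$, and planes $C$.*

*Proof.* Under (a), Lemma 2.2 and the comments following it show that $\Gamma$ is steady at each point of its graph. Theorem 3.2 and Corollary 3.3 yield (b), (c), and (d).

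If (a) fails, some component $G_i$ is not semidifferentiable at some point $\bar x$. Let $h$, $\sigma$, $b$, and $\psi$ be given by Theorem 4.3 for $\varphi:=G_i$. We regard $h$ as a function of $z=(s,r,v)$ and put

$$
f(z):=v-bs,\qquad g(z):=\sigma v\,\mathrm e_i,\qquad
K:=\{y\mid\sigma y_i\le\sigma G_i(\bar x)\},\qquad C:=\{z\mid r=0\},
$$

where $\mathrm e_i$ is the $i$-th unit vector. Then

$$
\Gamma(z)=\{y\mid\sigma y_i\ge\psi(s,r)-v\}.
$$

The resulting program is (T), and (4.1) holds with $\sigma y_i$ in place of $y$. Since $(\psi,b)$ is an obstruction, (b), (c), and (d) all fail. ∎

For continuous definable maps, with each property required at all points, we arrive at

$$
\text{locally Lipschitz}\ \Longrightarrow\ \text{semidifferentiable}\ \Longleftrightarrow\ \text{decoupling in all programs (GP)}\ \Longrightarrow\ \text{calm}.
$$

Examples 2.3 and 4.4 show that the first and the last implication cannot be reversed.

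### 5.2 Distance penalties for set-valued constraints

The proof of [9, Theorem 4.2] penalizes the set-valued constraint by its generalized distance function and keeps the abstract constraint. For a mapping $\Upsilon\colon\mathbb R^n\rightrightarrows\mathbb R^\ell$ with closed graph, we therefore consider all programs

$$
f(z)+v\to\min_{z,v},\qquad\rho_\Upsilon(H(z))\le v,\qquad z\in D, \tag{DP}
$$

where $f\colon\mathbb R^d\to\mathbb R$ and $H\colon\mathbb R^d\to\mathbb R^n\times\mathbb R^\ell$ are $C^1$, and $D\subset\mathbb R^d$ is closed. This is (P) with $\Gamma(z,v):=[\rho_\Upsilon(H(z))-v,\infty)$ and $C:=D\times\mathbb R$. Feasible points with $v=0$ satisfy the original constraint $H(z)\in\operatorname{gph}\Upsilon$.

**Theorem 5.2.** *Let $\Upsilon$ have a closed definable graph. Then the following statements are equivalent.*

*(a) $\Upsilon$ is steady at each point of its graph.*

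*(b) For each program (DP), all local minimizers with $v=0$ are dAM-stationary.*

*Proof.* Assume (a), and let $(\bar z,0)$ be a local minimizer. By (2.2) and Lemma 2.4, the function $\psi:=\rho_\Upsilon\circ H$ is continuous around $\bar z$ and steady at $\bar z$. Furthermore, $\bar z$ is a local minimizer of $\psi+f+\delta_D$. By (3.1), there are $\varepsilon_k\to0$ with

$$
\varepsilon_k\in\nabla f(\bar z)+\partial\psi(\bar z)+\mathcal N_D(\bar z).
$$

By (V3), this gives $(\varepsilon_k,0)\in(\nabla f(\bar z),1)+\widetilde{\mathcal M}((\bar z,0),0)$. Hence, (b) holds.

Now let (a) fail. It suffices to find a $C^1$ map $H$ on $\mathbb R^2$ and a number $b$ such that $(\rho_\Upsilon\circ H,b)$ is an obstruction, since (T) is then an instance of (DP).

Suppose first that $\Upsilon$ is inner semicontinuous at each point of its graph. By Lemmas 2.2 and 2.4, there is a point of the graph around which $\rho_\Upsilon$ is continuous and at which it is not semidifferentiable. This point minimizes $\rho_\Upsilon$. Thus, Theorem 4.3 applies with $\sigma=1$.

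Otherwise, there are $(\bar x,\bar y)\in\operatorname{gph}\Upsilon$ and $c>0$ such that the definable set

$$
E:=\{x\mid\rho_\Upsilon(x,\bar y)\ge c\}
$$

accumulates at $\bar x$. The set of distances from $\bar x$ to points of $E$ is definable, so it contains an interval $(0,t_0)$. By (D2), we find a definable curve with $\gamma(t)\in E$ and $\|\gamma(t)-\bar x\|=t$. We set $\gamma(0):=\bar x$. By (D1), this curve is $C^1$ on $[0,t_0)$ after shrinking $t_0$.

Near the origin, define

$$
H(s,r):=\bigl(\gamma((r-s^2)^2),\bar y\bigr),
$$

and extend $H$ to a $C^1$ map on $\mathbb R^2$ by a cutoff. The function $\psi:=\rho_\Upsilon\circ H$ vanishes on the parabola $r=s^2$ and is at least $c$ at all other points near $0$. Locally, its epigraph is $\{(s,r,v)\mid r=s^2,\ v\ge0\}$.

Hence, the feasible set of (T) is locally $\{0\}\times\{0\}\times\mathbb R_+$. All nearby sets in (4.1) are contained in

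$$
\widetilde{\mathcal M}(0,0)=\{0\}\times\mathbb R\times\mathbb R_-.
$$

Thus, $(\psi,1)$ is an obstruction. ∎

The last case reproduces the tangency from [9, Example 4.3].

**Remark 5.3.** Suppose that the regular and limiting normal cones to the closed set $\operatorname{gph}\Upsilon$ coincide at $(\bar x,\bar y)$. Then steadiness at this point is equivalent to the Aubin property. Indeed, let $(\xi,0)$ be a regular normal. Applying (2.2) to $x'=\bar x+t\xi$ gives $t\|\xi\|^2\le o(t)$, so $\xi=0$. The Mordukhovich criterion [10, Theorem 4.10] now yields the Aubin property.

For definable mappings with this regularity at all points of their graph, Theorem 5.2(b) is therefore equivalent to the Aubin property at all these points.

### 5.3 Variational calculus

Finally, we consider the sum rule

$$
\widehat\partial(\psi+\theta)(0)\subset\operatorname{cl}\bigl(\partial\psi(0)+\partial\theta(0)\bigr). \tag{5.1}
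$$

We say that $\psi$ has the *unconditional sum rule* if (5.1) holds for each lower semicontinuous function $\theta$ which is finite at $0$. By (V1), locally Lipschitz continuous functions have this property.

**Theorem 5.4.** *Each function which is continuous around $0$ and steady at $0$ has the unconditional sum rule. For a continuous definable function $\varphi\colon\mathbb R^n\to\mathbb R$ and $\bar x\in\mathbb R^n$, the following statements are equivalent.*

*(a) $\varphi$ is semidifferentiable at $\bar x$.*

*(b) For each $d$ and each $C^1$ map $h\colon\mathbb R^d\to\mathbb R^n$ with $h(0)=\bar x$, both $\varphi\circ h$ and $-\varphi\circ h$ have the unconditional sum rule.*

*Proof.* Let $\psi$ be continuous around $0$ and steady at $0$. For $\xi\in\widehat\partial(\psi+\theta)(0)$ and $\varepsilon>0$, the origin is a local minimizer of

$$
\psi(z)+\theta(z)-\xi^\top z+\varepsilon\|z\|.
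$$

By (3.1) and (V1), the distance from $\xi$ to $\partial\psi(0)+\partial\theta(0)$ is at most $\varepsilon$. This proves the first claim. Together with Lemma 2.2, it shows that (a) implies (b).

If (a) fails, take $\psi$ and $b$ from Theorem 4.3 and put $\theta:=\delta_{\mathbb R\times\{0\}}$. Then $(b,0)$ belongs to the left-hand side of (5.1). By Theorem 4.3(b), it does not belong to the right-hand side. ∎

The substitutions cannot be omitted from this characterization.

**Example 5.5.** With $q$ from Example 2.3, let $\varphi:=p+q$, where $p(0):=0$ and

$$
p(x):=\frac{x_1^3x_2}{x_1^4+x_2^2}\qquad(x\ne0).
$$

We have $|p(x)|\le|x_1|/2$, $p(t,t^2)=t/2$, and $p(t,0)=0$. Thus, $\varphi$ is continuous and semialgebraic, but not semidifferentiable at $0$. Nevertheless, both $\varphi$ and $-\varphi$ have the unconditional sum rule.

To see this, consider the points $x=(\tau x_2^3,x_2)$ with $\tau\in[0,2]$ and $x_2\searrow0$. There, $\nabla p$ and $\partial_2q$ tend to $0$ uniformly in $\tau$, while

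$$
\partial_1q(x)=\frac{1-\tau^2}{(1+\tau^2)^2\,x_2}.
$$

For small $x_2$, a suitable choice of $\tau$ gives this expression any prescribed value. Hence, $\mathbb R\times\{0\}\subset\partial(\pm\varphi)(0)$.

Now take an element of $\widehat\partial(\pm\varphi+\theta)(0)$. After subtracting a linear function from $\theta$, we may assume that this element is $0$. It suffices to show that $\partial\theta(0)$ meets $\mathbb R\times\{0\}$.

The subderivative

$$
\theta'(u):=\liminf_{t\searrow0,\,u'\to u}\frac{\theta(tu')-\theta(0)}t
$$

satisfies $\theta'(u)\ge-|u_1|/2$ for all $u$, and $\theta'(u)\ge0$ whenever $u_2\ne0$. If $\theta'\ge0$, then $0\in\partial\theta(0)$.

Otherwise, $\theta'(u)<0$ for one of the vectors $u=(\pm1,0)$. Near $u$, the function $\theta'$ is linear on the first axis and nonnegative off this axis. Thus, $(u_1\theta'(u),0)\in\widehat\partial\theta'(u)$. The epigraph of $\theta'$ is the tangent cone to $\operatorname{epi}\theta$ at $(0,\theta(0))$. By [14, Proposition 6.27(a)], all limiting normals to this cone belong to $\mathcal N_{\operatorname{epi}\theta}(0,\theta(0))$. Consequently, $(u_1\theta'(u),0)\in\partial\theta(0)$.

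## 6 Conclusions

We have shown that the decoupling results of [9] remain valid if the Aubin property is replaced by steadiness around the reference point. For continuous definable constraint maps, steadiness means semidifferentiability, and no further improvement is possible if the results are to hold under $C^1$ substitutions and additive $C^1$ perturbations. Steadiness also characterizes decoupled stationarity for the distance penalties (DP) of definable set-valued mappings. By Example 4.4, the obstruction appears for solution maps of very simple strongly convex programs, so it is relevant to implicit reformulations of bilevel problems.

Two questions remain open. The first is which classes beyond the definable one admit a converse like Theorem 4.3. The second is how to describe decoupling for one fixed mapping without substitutions. Example 5.5 suggests that such a description has to involve the size of the limiting coderivative.
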